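\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{Separating trend from noise: Nonparametric identification and minimax rates for the fractional filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
This paper asks whether a fractionally integrated trend can be separated from noise when trend shocks and noise are autocorrelated and cross-correlated in an unknown way. Their autocovariances are assumed to decay geometrically and their spectral matrix to be positive definite. The decomposition is shown to be identified from the spectrum of the data if and only if the integration order is not an integer. A single series then determines the entire spectral matrix, and the same holds for any number of components whose orders do not differ by integers. For two components, exact minimax exponents are derived for the spectral matrix at every frequency and for the best linear trend estimate, both in real time and after revision. This requires a compact set of non-integer orders, known bounds on the decay and on the spectral matrix, and summable fourth cumulants. The exponents are given by a harmonic measure on a four-sheeted Riemann surface and do not depend on the integration order. A minimum distance estimator attains them up to an arbitrarily small power of the sample size. The long-run covariance matrix can be learned at almost the parametric rate. The trend estimate can only be learned at a slower polynomial rate, which is strictly better in real time than in the middle of the sample.

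\paragraph{Keywords.}
Filtering, harmonic measure, identification, long memory, minimax rates, unobserved components.

\paragraph{JEL-Classification.}
C14, C22, C51.

\section{Introduction}

Many policy decisions rest on a persistent variable that is observed only with error. Hartl (2021) studies one such variable, the contact rate of COVID-19. He writes its noisy logarithm as a fractionally integrated trend of unknown order $d$ plus a measurement error, and extracts the trend by a linear projection that he calls the fractional filter. The filter needs no prior knowledge of $d$, but it does require trend shocks and measurement errors to be independent white noise processes. This is hard to defend. The measured contact rate divides new cases by a stock that accumulates past reporting errors, and the news that changes contacts also changes testing. The same doubt applies to any unobserved components (UC) model, and it raises the question of how much of the extracted trend is determined by the data.

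For $d=1$ the answer is discouraging. Different decompositions share one reduced form (Watson, 1986), and a trend with autocorrelated shocks can be made arbitrarily smooth (Quah, 1992). Morley et al.\ (2003) identify the correlation between the shocks through a random walk trend and an order condition on the cycle. For fractional trends, Hartl et al.\ (2020) find that no order condition is needed when $d\neq1$, in a parametric model with white noise trend shocks and one correlation coefficient. Chong et al.\ (2022) show that correlation between a Brownian and a fractional Brownian component adds a third power law to the covariance, and they obtain optimal rates for the associated parameters from high-frequency data. These two papers are the closest precedents. Semiparametric work on long memory plus noise targets the memory parameter (Sun and Phillips, 2003; Hurvich et al., 2005). Burman et al.\ (2026) derive the risk of a fractional smoother when the trend shocks are i.i.d.\ and independent of the noise. None of these papers recovers the components when their joint dynamics are unrestricted.

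The first contribution of this paper is to settle identification in that case. Trend shocks and noise may have any positive definite spectral matrix with geometrically decaying autocovariances, which covers stable and invertible vector ARMA processes of all orders. If $d$ is not an integer, the scalar spectrum of the data determines this whole matrix, including the cross-correlations at all leads and lags. The result extends to any number of components whose orders do not differ by integers. If $d$ is an integer, or if geometric decay is weakened to stretched exponential decay, the real-time trend estimate cannot be learned consistently.

The second and main contribution is to determine how fast the decomposition can be learned. Suppose that $d$ lies in a compact set of non-integers, that bounds on the decay and on the spectral matrix are known, and that fourth cumulants are summable. Then the minimax error for the best linear trend estimate is $n^{-\kappa/2+o(1)}$, and $\kappa$ is found exactly as a function of the revision lag. The exponent for the spectral matrix is found at every frequency. All exponents are read off one harmonic function, which depends on the decay bound but not on $d$.

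Three consequences stand out. First, $d$ and the long-run covariance matrix of trend shocks and noise can be estimated at almost the parametric rate. Second, the real-time estimate is strictly easier to learn than the smoothed one. Third, its exponent is nevertheless tiny if the short-run dynamics may be even moderately persistent. Almost the parametric rate is restored if the autocovariances of the trend shocks and the cross-covariances vanish beyond a known lag.

The link between rates and a modulus of continuity follows Donoho and Liu (1991). That harmonic measure governs the stability of analytic continuation is classical, see Trefethen (2020) and, for optimal error estimates, Grabovsky and Hovsepyan (2021). The difficulty here is that four analytic functions are observed only through one combination with fractional powers, which has infinitely many branches when $d$ is irrational. Its successive jumps across the branch cuts are arranged on four sheets, as in the theory of Nikishin systems (Nikishin and Sorokin, 1991), and a maximum principle is proved for the resulting system. It yields the upper bounds directly, and the lower bounds through the duality of optimal recovery (Micchelli and Rivlin, 1977).

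Section \ref{sec:model} introduces the model and treats identification. Section \ref{sec:est} defines the estimator and the feasible filter and gives the minimax theory. Section \ref{sec:mon} draws the consequences for monitoring, and section \ref{sec:con} concludes. All proofs are in the appendices.

\section{A fractional unobserved components model with unrestricted short-run dynamics}\label{sec:model}

Deterministic terms are taken to be known and removed. The observations are
\begin{align}\label{eq:model}
y_t=x_t+u_t,\qquad \Delta_+^d x_t=\eta_t,\qquad t=1,\dots,n,
\end{align}
where $d>0$, $\Delta^d=(1-L)^d=\sum_{j\ge0}\pi_j(d)L^j$, and $\Delta_+^dx_t=\sum_{j=0}^{t-1}\pi_j(d)x_{t-j}$ is the type II difference. Let $\xi_t=(\eta_t,u_t)'$, $t\in\mathbb Z$, with entries numbered $0$ and $1$. Write $\Gamma_h=\E(\xi_{t+h}\xi_t')$ and $S(z)=\sum_h\Gamma_hz^h$, and let $\T$ be the unit circle.

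\begin{assumption}[Short-run dynamics]\label{as:short}
The process $\xi_t$ is weakly stationary with mean zero. For constants $M>1$ and $R>1$,
\[
\|\Gamma_h\|\le MR^{-|h|}\quad(h\in\mathbb Z),\qquad S(z)\ge M^{-1}I\quad(z\in\T).
\]
\end{assumption}

Under assumption \ref{as:short}, $S$ is holomorphic on the annulus $\A=\{1/R<|z|<R\}$. The model of Hartl (2021) has a constant diagonal $S$. With principal branches, put
\[
p(z)=(1-z)^d,\qquad q(z)=(1-1/z)^d,
\]
so that $p$ is holomorphic off $[1,\infty)$ and $q$ off $[0,1]$. For a $2\times2$ matrix function $A$ define
\begin{align}\label{eq:gW}
g_A=A_{00}+pA_{10}+qA_{01}+pqA_{11},\qquad W_A=A_{10}+qA_{11}.
\end{align}
Then $g=g_S$ generates the autocovariances of $w_t=\eta_t+\Delta^du_t$, the stationary version of $w_t^+=\Delta_+^dy_t$, and $W=W_S$ generates the covariances $\Cov(u_{t+h},w_t)$. The data are informative about $g$, whereas filtering requires $W$.

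Identification is no harder with $K$ components. Let $y_t=\sum_{i=1}^K\Delta_+^{-d_i}\xi_{i,t}$ with $d_1>\dots>d_K\ge0$, and let
\[
f(z)=\sum_{i,j=1}^K(1-z)^{-d_i}(1-1/z)^{-d_j}S_{ij}(z),\qquad z\in\T\setminus\{1\},
\]
be its pseudo-spectrum. It is determined by the second moments of the data, since for an integer $D>d_1$ the autocovariances of $\Delta_+^Dy_t$ converge to the Fourier coefficients of $|1-z|^{2D}f$ as $t\to\infty$.

\begin{theorem}[Identification]\label{th:id}
Consider the models in which the $K$-variate process $\xi_t$ satisfies assumption \ref{as:short} for some $M$ and $R$.

(a) Among the models in which no two orders differ by an integer, $f$ determines $K$, the orders $d_1,\dots,d_K$, and the matrix function $S$.

(b) If two orders differ by an integer, infinitely many $S$ yield the same $f$.
\end{theorem}

The proof continues $f$ analytically around two circles. A circle outside $\T$ rotates the factors $(1-z)^{-d_i}$ and leaves everything else unchanged, and a circle inside $\T$ does the same for $(1-1/z)^{-d_j}$. This separates all $K^2$ terms. In model \eqref{eq:model} the pole of $f$ always reveals $d$, so $f$ determines $(d,S)$ if and only if $d\notin\mathbb N$.

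The next theorem shows that a failure of identification reaches the trend estimate, and that the type II starting values do not repair it. Let $x_{t|n}$ be the linear projection of $x_t$ on $y_1,\dots,y_n$ under the true parameters, that is, the fractional filter with $d$ and $S$ known.

\begin{theorem}[Limits of identification]\label{th:fail}
Let $\xi_t$ in \eqref{eq:model} be Gaussian and let $d$ be known. Suppose that either

(a) $d\in\mathbb N$, and $S$ ranges over the class in assumption \ref{as:short}, or

(b) $d>0$, and $S$ ranges over that class with $R^{-|h|}$ replaced by $\exp(-|h|^{b})$, $0<b<1$.

Then there is $\varrho>0$ such that every estimator satisfies $\liminf_n\sup_S\Pr(|\hat x_n-x_{n|n}|>\varrho)\ge1/3$.
\end{theorem}

Part (a) allows autocorrelated trend shocks, so it does not conflict with the identification of the Beveridge--Nelson trend in Morley et al.\ (2003). Part (b) shows that geometric decay is a substantive part of the definition of short memory.

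\section{Estimation, filtering and smoothing}\label{sec:est}

This section first reduces the fractional filter to a steady-state form. It then defines an estimator of $\theta=(d,S)$ and states the optimal rates.

For $F=\sum_jF_jz^j$ write $F^*(z)=F(1/z)$ and $[F]_\ell=\sum_{j\ge-\ell}F_jz^j$. Let $g=\psi\psi^*$ be the Wold factorization, with $\psi$ free of zeros in the closed unit disc and $\psi(0)>0$. The trend is estimated at $t=n-\ell$, where the revision lag satisfies $0\le\ell\le n/2$. The Wiener--Kolmogorov weights for $u_t$ (Whittle, 1963) are
\begin{align}\label{eq:k}
k(\theta)=\sum_{j\ge-\ell}k_j(\theta)z^j=\psi^{-1}[W/\psi^*]_\ell .
\end{align}

\begin{lemma}[Steady state of the fractional filter]\label{L:steady}
Under assumption \ref{as:short},
\[
x_{t|n}=y_t-\sum_{j=-\ell}^{t-1}k_{n,j}\,w^+_{t-j}\qquad\text{with}\qquad\sum_{j=-\ell}^{t-1}\bigl(k_{n,j}-k_j(\theta)\bigr)^2\le C/n,
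\]
uniformly in $\ell\le n/2$, in $S$, and in $d$ from a compact subset of $(0,\infty)$.
\end{lemma}

Estimation requires two further assumptions.

\begin{assumption}[Integration order]\label{as:d}
The order $d$ lies in a compact set $\mathcal D\subset(0,\infty)\setminus\mathbb N$.
\end{assumption}

\begin{assumption}[Fourth moments]\label{as:mom}
The process $\xi_t$ is stationary to fourth order, and the sum of its absolute fourth cumulants over all three lags and all entries is at most $M$.
\end{assumption}

Let $\mathcal P$ be the set of laws that satisfy assumptions \ref{as:short} to \ref{as:mom} for given $M$, $R$ and $\mathcal D$, and let $\Theta$ be the corresponding set of $\theta$. Choose an integer $N\ge7$, and put $D=\lceil\max\mathcal D\rceil+N+1$ and $H=\lfloor n^{1/(2N)}\rfloor$. Let $v_t=\Delta_+^Dy_t$ and $\hat\gamma_h=n^{-1}\sum_{t=1}^{n-h}v_{t+h}v_t$, and let $\gamma_h(\theta)$ be the Fourier coefficients of $f_\theta=|1-z|^{2(D-d)}g$. The estimator is
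\begin{align}\label{eq:md}
\hat\theta=(\hat d,\hat S)\in\arg\min_{\theta\in\Theta}\sum_{h=0}^H|\hat\gamma_h-\gamma_h(\theta)|.
\end{align}
A measurable minimizer exists, because $\Theta$ is compact and the criterion is continuous under coordinatewise convergence of $d$ and the $\Gamma_h$. For fixed $d$ the problem is convex. The feasible filter is
\begin{align}\label{eq:filter}
\hat x_{t|n}=y_t-\sum_{j=-\ell}^{t-1}k_j(\hat\theta)\,\Delta_+^{\hat d}y_{t-j}.
\end{align}

The rates are described by one harmonic function. Cut $\A$ along $(1/R,R)$ and take four copies, called sheets and labelled $ij\in\{00,10,01,11\}$. Glue them so that crossing $J_1=(1,R)$ switches $i$ and crossing $J_2=(1/R,1)$ switches $j$. With two branch points added over $z=1$, this is the Riemann surface of $(\sqrt{1-z},\sqrt{1-1/z})$ over $\A$. The unit circle of sheet $00$ is an arc $\mathcal C$ that joins the branch points. Let $\omega$ be the continuous function with
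\[
\omega=1\text{ on }\mathcal C,\qquad\omega=0\text{ over }\partial\A,\qquad\omega\text{ harmonic elsewhere},
\]
and let $\omega_{ij}$ be its restriction to sheet $ij$. Thus $\omega_{ij}(z)$ is the probability that Brownian motion, started at $z$ on sheet $ij$, hits $\mathcal C$ before it leaves the annulus. It depends on $R$ alone.

A target $Z_n$, which may depend on $\theta$ and on the data, is said to have \emph{minimax exponent} $\kappa$ if, for every $\delta>0$,
\begin{align}
&\lim_{n\to\infty}\ \sup_{\mathcal P}\ \Pr\bigl(\|\hat Z_n-Z_n\|>n^{-\kappa/2+\delta}\bigr)=0&&\text{for some estimator,}\label{eq:up}\\
&\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \Pr\bigl(\|\hat Z_n-Z_n\|>n^{-\kappa/2-\delta}\bigr)\ge1/3&&\text{for every estimator.}\label{eq:low}
\end{align}
The parametric rate corresponds to $\kappa=1$.

\begin{theorem}[Optimal rates for the parameters]\label{th:par}
Under assumptions \ref{as:short} to \ref{as:mom}, and for every $z\in\T$, the matrix $S(z)$ has minimax exponent $\omega_{11}(z)$. This exponent equals $1$ at $z=1$ and lies in $(0,1)$ elsewhere. For each $\delta$ and all large $N$, $\hat S(z)$ attains \eqref{eq:up}, and $\hat d$ satisfies \eqref{eq:up} with $\kappa=1$.
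\end{theorem}

\begin{theorem}[Optimal rates for filtering and smoothing]\label{th:main}
Let assumptions \ref{as:short} to \ref{as:mom} hold. Let $0\le\ell_n\le n/2$ and $2\ell_n/\log n\to c\in[0,\infty]$. Then $x_{n-\ell_n|n}$ has minimax exponent
\begin{align}\label{eq:kappa}
\kappa(c)=\max_{0\le s\le\log R}\bigl\{\omega_{10}(-e^s)-cs\bigr\},\qquad\kappa(\infty)=\omega_{10}(-1).
\end{align}
For each $\delta$ and all large $N$, the feasible filter \eqref{eq:filter} attains \eqref{eq:up}.
\end{theorem}

In both theorems the lower bound already holds for Gaussian laws with any one known $d\in\mathcal D$. For Gaussian laws $\E(\hat x_t-x_{t|n})^2$ is the excess of $\E(\hat x_t-x_t)^2$ over its smallest possible value, so \eqref{eq:low} also bounds the excess risk of every trend estimator, linear or not. Any fixed lag has $c=0$, including the three days used for monitoring by Hartl (2021). The middle of the sample has $c=\infty$.

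The proofs have three steps. First, $f_\theta$ and $d$ are shown to be estimated at almost the parametric rate. Second, if two models differ by $A$ and $|g_A|\le\epsilon$ on $\T$, then $W_A$ is at most of order $\epsilon^{\omega_{10}}$ and $A$ at most of order $\epsilon^{\omega_{11}}$, up to arbitrarily small powers of $\epsilon$. The reason is that $W_A$ is proportional to the jump of $g_A$ across $J_1$, and $A_{11}$ to the jump of $W_A$ across $J_2$. Duality shows that both bounds are attained. Third, the filter uses only the coefficients of $W_A/\psi^*$ with index $j\ge-\ell$. These can be computed on any circle $|z|=e^s$ at the cost of a factor $e^{s\ell}$, and the best circle gives \eqref{eq:kappa}.

\section{Consequences for real-time monitoring}\label{sec:mon}

The exponents can be ranked and bounded without solving the Dirichlet problem.

\begin{proposition}[Size of the exponents]\label{P:size}
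For every $R>1$,
\[
0<\omega_{11}(-1)<\kappa(\infty)<\kappa(0)<1,\qquad\kappa(0)\le\frac4\pi\arctan\frac1{\sinh\bigl(\pi^2/(2\log R)\bigr)}.
\]
All three exponents tend to $1$ as $R\to\infty$.
\end{proposition}

The real-time estimate is therefore learned strictly faster than the smoothed estimate, and both are learned faster than the spectral matrix at the highest frequency. This ranks the distances to the respective infeasible estimates, not the total errors in $x_t$.

The upper bound gives $\kappa(0)<0.30$ for $R=10$ and $\kappa(0)<0.0021$ for $R=2$. If autocovariances are only known to halve with each lag, no method approaches the optimal real-time estimate faster than $n^{-0.0011}$ in the worst case. A useful worst-case rate for the trend thus requires further restrictions on the shocks. In contrast, the long-run correlation $S_{10}(1)/\sqrt{S_{00}(1)S_{11}(1)}$ needs none, by theorem \ref{th:par}. The following restriction restores the fast rate and leaves the autocorrelation of the noise free.

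\begin{corollary}[A restriction that restores the fast rate]\label{C:fast}
Restrict $\mathcal P$, and the set $\Theta$ in \eqref{eq:md}, by requiring $\Cov(\eta_{t+h},\eta_t)=\Cov(u_{t+h},\eta_t)=0$ for $|h|>h_0$, where $h_0$ is given. Then, for each $\delta$ and all large $N$, $\hat S(z)$ for $z\in\T$ and $\hat x_{n-\ell_n|n}$ for $\ell_n\le n/2$ satisfy \eqref{eq:up} with $\kappa=1$.
\end{corollary}

For $h_0=0$ this is the contact rate model of Hartl (2021) with non-integer $d$, extended by contemporaneous correlation and by autocorrelated measurement errors of unknown form.

\section{Conclusion}\label{sec:con}

When short-run autocovariances decay geometrically and the spectral matrix is nonsingular, a non-integer integration order identifies a UC model without orthogonality or order conditions. The strength of this identification varies with frequency and is measured exactly by a harmonic measure. It is almost parametric at frequency zero and can be very weak for the trend estimate itself.

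The rates are sharp up to arbitrarily small powers of $n$, and the estimator uses the bounds $M$ and $R$. Its finite sample behavior has not been studied here. Also left open are the exact exponents under intermediate restrictions, such as white noise trend shocks with unrestricted cross-correlation, and the transition as $d$ approaches an integer.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:A}

This appendix uses the lemmas of appendix \ref{app:B}, which are purely analytic. Throughout, $\tau=\log R$ and $m(s)=\omega_{10}(-e^s)$. Constants $C$ do not depend on $n$, $\ell$, $\epsilon$ or the law.

Let $d$ range over $[d_-,d_+]\subset(0,\infty)$. Fix $\nu\in(1/2,1)$ with $\nu<d_-+1/2$, and put $\|F\|_\nu^2=\sum_j(1+|j|)^{2\nu}|F_j|^2$ and $\|F\|_0^2=\sum_j|F_j|^2$. The Sobolev norm $\|\cdot\|_\nu$ has the following standard properties. It is submultiplicative up to a constant, it dominates $\sum_j|F_j|$ up to a constant, it is not increased by $[\cdot]_\ell$, and
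\begin{align}\label{eq:tail}
\sum_{|j|\ge t}|F_j|^2\le t^{-1}\|F\|_\nu^2 .
\end{align}
Composition with a smooth function is bounded and Lipschitz on bounded sets. Moreover $|\pi_j(d)|+|\partial_d\pi_j(d)|\le Cj^{-1-d}(1+\log j)$, so $d\mapsto p$ is bounded and Lipschitz in $\|\cdot\|_\nu$.

Suppose only that $\|S_{ij}\|_\nu\le C$ and $S\ge M^{-1}I$. Then $g\ge1/M$ and $\psi=\exp\{(\log g)_0/2+\sum_{j\ge1}(\log g)_jz^j\}$. Hence $\psi^{\pm1}$ are bounded and Lipschitz functions of $g$, and $k(\theta)$ is bounded and Lipschitz in $d$, all in $\|\cdot\|_\nu$. If $S+A$ satisfies the same two bounds, replacing its Wold factor in \eqref{eq:k} by that of $S$ gives
\begin{align}\label{eq:lin}
\bigl\|k(d,S+A)-k(d,S)-\psi^{-1}[W_A/\psi^*]_\ell\bigr\|_\nu\le C\|g_A\|_\nu .
\end{align}

\begin{proof}[Proof of theorem \ref{th:id}]
(a) Take two models with the same $f$, and an annulus $\A$ on which both spectral matrices are holomorphic. Let $e_1,\dots,e_r\in[0,1)$ be the distinct fractional parts of all their orders. Subtracting the two expressions for $f$ gives
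\[
\sum_{a,b=1}^r(1-z)^{-e_a}(1-1/z)^{-e_b}B_{ab}(z)=0,
\]
where the $B_{ab}$ are holomorphic on $\A\setminus\{1\}$. The identity extends from $\T\setminus\{1\}$ to the connected set $\A\setminus(1/R,R)$.

Continue it $j$ times around a circle of radius in $(1,R)$. This multiplies $(1-z)^{-e_a}$ by $\exp(-2\pi\ii e_aj)$ and changes nothing else. The numbers $\exp(-2\pi\ii e_a)$ are distinct, so the Vandermonde system for $j=0,\dots,r-1$ gives $\sum_b(1-1/z)^{-e_b}B_{ab}=0$ for each $a$. Continuing these identities around a circle of radius in $(1/R,1)$ gives $B_{ab}=0$ in the same way.

Each model has at most one order $d_i$ with fractional part $e_a$, and this order contributes $\pm|1-z|^{-2\lfloor d_i\rfloor}S_{ii}$ to $B_{aa}$ on $\T$. As $S_{ii}(1)>0$, the equation $B_{aa}=0$ forces both models to have such an order, with the same integer part. So $K$ and the orders agree. Then $B_{ab}=0$ says that the spectral matrices agree.

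(b) Let $d_i-d_j=r\in\mathbb N$. Add $a$ to $S_{jj}$ and subtract the Laurent polynomial $a(1-z)^r(1-1/z)^r$ from $S_{ii}$. This leaves $f$ unchanged, and assumption \ref{as:short} holds with a larger $M$ for all small $a$.
\end{proof}

\begin{proof}[Proof of lemma \ref{L:steady}]
Only $\|S_{ij}\|_\nu\le C$ and $S\ge M^{-1}I$ are used. The vector $w^+=(w_1^+,\dots,w_n^+)'$ is an invertible linear function of the data. Since $w_r^+=\eta_r+\Delta_+^du_r$, its covariance matrix satisfies $M^{-1}I\le\Sigma\le CI$. As $x_t=y_t-u_t$, the $k_{n,j}$ are the coefficients of the projection of $u_t$ on $w^+$. Put
\[
e=u_t-\sum_{j\ge-\ell}k_jw_{t-j},\qquad\tilde e=u_t-\sum_{j=-\ell}^{t-1}k_jw^+_{t-j}.
\]
The differences $k_{n,j}-k_j$ are the entries of $\Sigma^{-1}\Cov(w^+,\tilde e)$, so it suffices to show $\|\Cov(w^+,\tilde e)\|^2\le C/n$.

First, $\tilde e-e=\sum_{j\ge t}\{k_j\eta_{t-j}+(kp)_ju_{t-j}\}$ has variance at most $C/n$, by \eqref{eq:tail} and $t\ge n/2$. Hence $\|\Cov(w^+,\tilde e-e)\|^2\le\|\Sigma\|\Var(\tilde e-e)\le C/n$.

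Second, $W-kg=\psi^*(W/\psi^*-[W/\psi^*]_\ell)$ contains only powers below $-\ell$, so $e$ is uncorrelated with $w_r$ for $r\le n$. The numbers $c_h=\Cov(e,u_{t-h})$ are the coefficients of $S_{11}-kW^*$, which is bounded in $\|\cdot\|_\nu$. For $1\le r\le n$,
\[
\Cov(e,w_r^+)=-\Cov(e,w_r-w_r^+)=-\sum_{h\ge t}\pi_{h-t+r}(d)\,c_h .
\]
By Young's inequality and \eqref{eq:tail}, the squares sum to at most $(\sum_j|\pi_j(d)|)^2\sum_{h\ge t}c_h^2\le C/n$.
\end{proof}

All lower bounds use Le Cam's two-point method in the following form. Call a matrix function $A$ \emph{admissible} if it has real Fourier coefficients and $A(1/z)=A(z)'$.

\begin{lemma}[Two Gaussian models]\label{L:two}
Fix $d>0$. Let $A=A_n$ be admissible, with $\|A_{ij}\|_\nu\le C$ and $|g_A|\le n^{-1/2}$ on $\T$. For every sufficiently small fixed $a>0$, the Gaussian laws $P_0,P_1$ of the sample under $\theta_0=(d,I)$ and $\theta_1=(d,I+aA)$ are within $1/6$ in total variation.

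Suppose also that $\varrho_n=\|k(\theta_1)-k(\theta_0)\|_0$ satisfies $\sqrt n\varrho_n\to\infty$. Then, for large $n$, every estimator misses $x_{t|n}$ by more than $\varrho_n/20$ with probability at least $1/3$ under one of the two laws.
\end{lemma}

\begin{proof}
Let $T(F)=(F_{i-j})_{i,j\le n}$. The covariance matrices of $w^+$ satisfy $\Sigma_0\ge I$ and
\[
\Sigma_1-\Sigma_0=a\{T(A_{00})+T(p)T(A_{10})+T(A_{01})T(q)+T(p)T(A_{11})T(q)\}.
\]
Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ on the coordinates $1,\dots,n$, and let functions act by convolution. Then $T(pF)-T(p)T(F)=\Pi p(I-\Pi)F\Pi$, whose Frobenius norm is at most $(\sum_jj\pi_j(d)^2)^{1/2}\|F\|_\infty\le C\|F\|_\infty$. The same bound holds for $T(Fq)-T(F)T(q)$ by transposition. Therefore
\[
\|\Sigma_1-\Sigma_0\|_{\mathrm{Frob}}\le a\{\|T(g_A)\|_{\mathrm{Frob}}+C\}\le a(1+C).
\]
For small $a$ the Kullback--Leibler divergence is thus at most $Ca^2$, and Pinsker's inequality gives the first claim.

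Under $P_0$, the difference $x_{t|n}(\theta_1)-x_{t|n}(\theta_0)$ is normal with mean zero. By lemma \ref{L:steady}, \eqref{eq:tail} and $\Sigma_0\ge I$, its standard deviation is at least $\varrho_n-Cn^{-1/2}\ge\varrho_n/2$. So its modulus is at most $\varrho_n/10$ with probability below $1/6$. Let $E_i$ be the event that the estimator is within $\varrho_n/20$ of $x_{t|n}(\theta_i)$. Then $P_0(E_0\cap E_1)\le1/6$, and hence $P_0(E_0)+P_1(E_1)\le1+1/6+1/6$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:fail}]
Take $A=\operatorname{diag}(-pq\chi,\chi)$, so that $g_A=0$ and $W_A=q\chi$. In case (a) let $\chi=1$, so that $A$ is a Laurent polynomial. In case (b) let $\chi\ne0$ be a real even function on $\T$ that vanishes near $1$ and belongs to a Gevrey class of order $\sigma\in(1,1/b)$. The entries of $A$ belong to the same class, so their coefficients are $O(\exp(-|h|^{1/\sigma}/C))$. In both cases $I+aA$ is in the permitted class for small $a$.

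By \eqref{eq:lin}, $k(\theta_1)-k(\theta_0)=a\psi^{-1}[q\chi/\psi^*]_0$, which does not depend on $n$. It is not zero. In case (a), $q/\psi^*$ has constant term $1/\psi(0)$. In case (b), $q\chi/\psi^*$ vanishes on an arc, which a nonzero square-integrable function with only negative powers cannot do. Lemma \ref{L:two} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:par}]
The range of $\omega_{11}$ is given in lemma \ref{L:omega}.

\emph{Step 1: the reduced form.} The stationary process $\bar v_t=\Delta^{D-d}\eta_t+\Delta^Du_t$ has autocovariances $\gamma_h(\theta)$. Its filters have coefficients $O(j^{-N-2})$. Hence $\sum_h(1+|h|)^N|\gamma_h(\theta)|\le C$ on $\Theta$, the fourth cumulants of $\bar v_t$ have a bounded absolute sum, and $\sum_t\{\E(v_t-\bar v_t)^2\}^{1/2}\le C$. The sample autocovariances of $\bar v_t$ thus have variance at most $C/n$ and bias at most $C/n$. Replacing $\bar v_t$ by $v_t$ changes them by at most $C/n$ in mean absolute value. So $\E|\hat\gamma_h-\gamma_h(\theta)|\le Cn^{-1/2}$, and by \eqref{eq:md}
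\[
\E\|f_{\hat\theta}-f_\theta\|_\infty\le4\sum_{h=0}^H\E|\hat\gamma_h-\gamma_h(\theta)|+CH^{-N}\le Cn^{-1/2+1/(2N)}.
\]
The event $\mathcal E_n=\{\|f_{\hat\theta}-f_\theta\|_\infty\le n^{-1/2+1/N}\}$ therefore has probability tending to one, uniformly over $\mathcal P$.

\emph{Step 2: the order.} For every $\delta>0$, all $\theta,\theta'\in\Theta$ and $0<\epsilon\le1$,
\begin{align}\label{eq:order}
\|f_\theta-f_{\theta'}\|_\infty\le\epsilon\quad\text{implies}\quad|d-d'|\le C\epsilon^{1-\delta}.
\end{align}
This follows by Richardson extrapolation, a device that Chong et al.\ (2022) use for a related bias problem. For small $\lambda>0$, each of $p(e^{\ii\lambda})$ and $q(e^{\ii\lambda})$ is $\lambda^d$ times a function holomorphic near $0$. So $f_\theta(e^{\ii\lambda})=\lambda^{2(D-d)}\Phi_\theta(\lambda^d,\lambda)$, where $\Phi_\theta$ is holomorphic and uniformly bounded on a fixed polydisc, and $\Phi_\theta(0,0)=S_{00}(1)\ge1/M$. Thus $\log\Phi_\theta$ is holomorphic and uniformly bounded on a smaller fixed polydisc. Put $e_0=\min(d_-,1)$. Taylor expansion up to degree $Q-1$ gives, for $\lambda\le\lambda_0$,
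\[
\phi(\lambda):=\log\frac{f_\theta(e^{\ii\lambda})}{f_{\theta'}(e^{\ii\lambda})}=2(d'-d)\log\lambda+c_0+\sum_ec_e\lambda^e+O(\lambda^{Qe_0}).
\]
Here $e$ runs over the numbers $id+j$ and $id'+j$ with integers $i,j\ge0$ and $1\le i+j<Q$. All of them are at least $e_0$.

Let $(\mathsf B\phi)(\lambda)=\phi(\lambda/2)$. The polynomial $(1-\mathsf B)\prod_e(1-2^e\mathsf B)/(1-2^e)$ has bounded degree and bounded coefficients. It annihilates constants and every $\lambda^e$, and it maps $\log\lambda$ to $\log2$. Both spectra are at least $\lambda^{2D}/C$, so $|\phi(\lambda)|\le C\epsilon\lambda^{-2D}$. Applying the polynomial yields $|d-d'|\le C(\epsilon\lambda^{-2D}+\lambda^{Qe_0})$. The choices $\lambda=\lambda_0\epsilon^{\delta/(2D)}$ and $Q\ge2D/(\delta e_0)$ prove \eqref{eq:order}.

\emph{Step 3: the upper bound.} On $\mathcal E_n$, \eqref{eq:order} gives $|\hat d-d|\le Cn^{-1/2+2/N}$. Put $A=\hat S-S$ and form $g_A$ with the true $d$. Then
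\[
|1-z|^{2(D-d)}g_A=f_{(d,\hat S)}-f_\theta,\qquad\|f_{(d,\hat S)}-f_{\hat\theta}\|_\infty\le C|\hat d-d|.
\]
Let $\epsilon_n=n^{-1/2+3/N}$. For every fixed $\rho>0$ and all large $n$, it follows that on $\mathcal E_n$
\begin{align}\label{eq:good}
|\hat d-d|\le\epsilon_n,\qquad|g_A|\le\epsilon_n\ \text{ on }\T\cap\{|z-1|\ge\rho\}.
\end{align}
Lemma \ref{L:stab} gives $\|A(z)\|\le C\epsilon_n^{\omega_{11}(z)-\delta}$ on $\T$ for any $\delta>0$. Taking $N$ large proves the upper bounds.

\emph{Step 4: the lower bound.} Let $\epsilon=n^{-1/2}$. For $z\ne1$ take $A$ from lemma \ref{L:sharp}(b), and for $z=1$ take $A=\operatorname{diag}(\epsilon,0)$. The coefficients of the entries of $A$ are at most $R^{-|h|}$. Since $M>1$, both models of lemma \ref{L:two} lie in $\mathcal P$ for small $a$. Their values of $S(z)$ differ by at least $a\epsilon^{\omega_{11}(z)+\delta}$, and their total variation distance is at most $1/6$. This proves \eqref{eq:low}.
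\end{proof}

\begin{proof}[Proof of theorem \ref{th:main}]
Suppose that $A$ satisfies the hypotheses of lemma \ref{L:stab}. The function $W_A/\psi^*=\sum_jb_jz^j$ is holomorphic on $1<|z|<R$ and continuous up to $\T$, and $|\psi^*|$ is bounded above and below on $|z|\ge1$. By lemma \ref{L:omega}(c), $\omega_{10}\ge m(s)$ on $|z|=e^s$. So lemma \ref{L:stab} and Cauchy's inequality give, for fixed $s\in(0,\tau)$ and $\delta'>0$,
\begin{align}\label{eq:bj}
|b_j|\le C\epsilon^{m(s)-\delta'}e^{-sj},\qquad j\in\mathbb Z.
\end{align}

\emph{Upper bound.} Work on $\mathcal E_n$, with $A=\hat S-S$ and $\epsilon=\epsilon_n$ as in \eqref{eq:good}. If $c<\infty$, then \eqref{eq:bj} gives
\[
\|[W_A/\psi^*]_\ell\|_\nu\le C\epsilon_n^{m(s)-\delta'}(1+\ell)e^{s\ell},\qquad(1+\ell)e^{s\ell}=n^{cs/2+o(1)},
\]
and $s\in(0,\tau)$ can be chosen with $m(s)-cs$ arbitrarily close to $\kappa(c)$. If $c=\infty$, use instead $\|[W_A/\psi^*]_\ell\|_\nu\le C\|W_A\|_\nu\le C\epsilon_n^{m(0)-\delta'}$ from \eqref{eq:sob}. Combine this with \eqref{eq:lin}, the bound on $\|g_A\|_\nu$ in \eqref{eq:sob}, and the Lipschitz dependence of $k$ on $d$. For small $\delta'$, large $N$ and large $n$, the result is
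\begin{align}\label{eq:khat}
\|k(\hat\theta)-k(\theta)\|_\nu\le n^{-\kappa(c)/2+\delta/2}\qquad\text{on }\mathcal E_n.
\end{align}

Write $\hat k=k(\hat\theta)$ and $\hat w_r=\Delta_+^{\hat d}y_r$. With sums over $-\ell\le j<t$,
\[
\hat x_{t|n}-x_{t|n}=\sum_j(k_{n,j}-k_j)w^+_{t-j}+\sum_j(k_j-\hat k_j)w^+_{t-j}+\sum_j\hat k_j(w^+_{t-j}-\hat w_{t-j}).
\]
The first sum has variance at most $C/n$ by lemma \ref{L:steady}. The second is bounded by
\[
\|\hat k-k\|_\nu\Bigl\{\sum_j(1+|j|)^{-2\nu}(w^+_{t-j})^2\Bigr\}^{1/2},
\]
where the expression in braces has bounded expectation. For the third, note that $\hat w_r=\Delta_+^{\hat d-d}w_r^+$, and that $|\pi_i(e)|\le C|e|/i$ for $1\le i\le n$ and $|e|\le1/\log n$. So on $\mathcal E_n$,
\[
|\hat w_r-w_r^+|\le C\epsilon_nY_r,\qquad Y_r=\sum_{i=1}^{r-1}|w^+_{r-i}|/i,\qquad\E Y_r^2\le C\log^2n.
\]
As $\|\hat k\|_\nu\le C$, the same Cauchy--Schwarz bound makes the third sum $O_p(\epsilon_n\log n)$. All bounds are uniform over $\mathcal P$, and with \eqref{eq:khat} they give \eqref{eq:up}.

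\emph{Lower bound.} Let $\epsilon=n^{-1/2}$, so that $\ell/\log(1/\epsilon)\to c$. Let $\psi$ belong to $\theta_0=(d,I)$, and assume without loss that $\kappa(c)+2\delta<1$. Let $s^*$ be the largest maximizer in \eqref{eq:kappa}, with $s^*=0$ if $c=\infty$. Since $m(\tau)=0<m(0)$, one has $s^*<\tau$. Either $s^*=0$ or $m'(s^*)=c$, so $m(s^*)-s^*m'(s^*)=\kappa(c)$. By the mean value theorem there are points $s_0>s^*$ arbitrarily close to $s^*$ with $m'(s_0)<c$. Fix such an $s_0$ and a number $\beta>0$ with
\begin{align}\label{eq:s0}
m'(s_0)+\beta<c,\qquad m(s_0)-s_0m'(s_0)+s_0\beta<\kappa(c)+\delta/2.
\end{align}
Next fix $\sigma>0$ so small that $s_0\pm\sigma\in(0,\tau)$ and $m(s_0\pm\sigma)\ge m(s_0)\pm\sigma m'(s_0)-\sigma\beta/2$. Finally fix $0<\delta'<\min(\sigma\beta/4,\delta/2)$.

Lemma \ref{L:sharp}(a) with $z_0=-e^{s_0}$ provides an admissible $A$ that satisfies the hypotheses of lemma \ref{L:stab} and
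\begin{align}\label{eq:big}
\sum_j|b_j|e^{s_0j}\ge|W_A(z_0)/\psi^*(z_0)|\ge\epsilon^{m(s_0)+\delta'}/C.
\end{align}
Put $j_\pm=(-m'(s_0)\pm\beta)\log(1/\epsilon)$. Apply \eqref{eq:bj} with $s=s_0+\sigma$ for $j>j_+$ and with $s=s_0-\sigma$ for $j<j_-$. This gives
\begin{align*}
\sum_{j\notin[j_-,j_+]}|b_j|e^{s_0j}&\le C\epsilon^{m(s_0+\sigma)-\delta'}e^{-\sigma j_+}+C\epsilon^{m(s_0-\sigma)-\delta'}e^{\sigma j_-}\le C\epsilon^{m(s_0)+\sigma\beta/2-\delta'},
\end{align*}
which is negligible in \eqref{eq:big}. Since $\sum_{j\le j_+}e^{s_0j}\le Ce^{s_0j_+}$, some $j\in[j_-,j_+]$ satisfies
\[
|b_j|\ge\epsilon^{m(s_0)+\delta'}e^{-s_0j_+}/C\ge\epsilon^{\kappa(c)+\delta}/C,
\]
by the second part of \eqref{eq:s0}. By its first part, $j_-\ge-\ell$ for large $n$, so this coefficient belongs to $[W_A/\psi^*]_\ell$. For $\theta_1=(d,I+aA)\in\Theta$, \eqref{eq:lin} and \eqref{eq:sob} now give
\[
\varrho_n=\|k(\theta_1)-k(\theta_0)\|_0\ge a\epsilon^{\kappa(c)+\delta}/C-C\epsilon^{1-\delta}.
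\]
The first term dominates and $\sqrt n\varrho_n\to\infty$. Lemma \ref{L:two} yields \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of proposition \ref{P:size}]
The bounds $0<\omega_{11}(-1)$ and $\kappa(0)<1$ follow from lemma \ref{L:omega}(a), and $\kappa(\infty)<\kappa(0)$ follows from $m'(0)>0$. The function $\omega_{10}-\omega_{11}$ is nonnegative and harmonic on the cut annulus. If it vanished at $-1$, it would vanish identically. Continuation across $J_1$ would then give $\omega_{00}=\omega_{01}$ on $1\le|z|<R$, which is false at $-1$.

In the coordinates $z=e^{s+\ii\lambda}$, sheet $10$ is the rectangle $|s|<\tau$, $0<\lambda<2\pi$. The harmonic function
\[
\chi(s,\lambda)=\frac2\pi\arctan\frac{\cos(\pi s/(2\tau))}{\sinh(\pi\lambda/(2\tau))}
\]
equals $1$ at $\lambda=0$ and $0$ at $|s|=\tau$. By the maximum principle, $\omega_{10}\le\chi(s,\lambda)+\chi(s,2\pi-\lambda)$. Setting $\lambda=\pi$ gives the bound on $\kappa(0)$.

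As $R\to\infty$, $\omega$ increases to a bounded function that equals $1$ on $\mathcal C$, is continuous there, and is harmonic on the rest of the surface over $\mathbb C\setminus\{0\}$. That surface is a compact surface with finitely many points removed. These points are removable singularities, so the limit equals $1$ by the maximum principle.
\end{proof}

\begin{proof}[Proof of corollary \ref{C:fast}]
The restricted $\Theta$ is compact, and \eqref{eq:good} holds as before. By lemma \ref{L:stab} and $\omega_{11}(1)=1$, all entries of $A=\hat S-S$ are $O(\epsilon_n^{1-\delta})$ on a fixed disc around $1$. The entries $A_{00},A_{10},A_{01}$ are Laurent polynomials of degree at most $h_0$, so their coefficients are $O(\epsilon_n^{1-\delta})$. On a thin neighborhood of the rest of $\T$, the same lemma gives $g_A=O(\epsilon_n^{1-\delta})$. Solving \eqref{eq:gW} for $A_{11}$ gives this bound for $A_{11}$ too. By Cauchy's inequality, $\|A_{ij}\|_\nu\le C\epsilon_n^{1-\delta}$ for all entries. Hence \eqref{eq:khat} holds with $1$ in place of $\kappa(c)$, and the rest of the proof of the upper bound is unchanged.
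\end{proof}

\section{Analytic continuation across the branch cuts}\label{app:B}

The potential theory used here consists of the maximum principle, the two-constants theorem, removability of points, the Riesz decomposition (Ransford, 1995), and Hopf's boundary lemma. Sheets are indexed by $\alpha\in\{00,10,01,11\}$. Bounds on a cut refer to both one-sided limits.

\begin{lemma}[Properties of $\omega$]\label{L:omega}
(a) Each $\omega_\alpha$ extends continuously to $\overline\A$, with $\omega_\alpha(1)=1$. In the interior of the surface, $0<\omega<1$ off $\mathcal C$.

(b) $\omega_{0j}\ge\omega_{1j}$, with equality on $J_1$, and $\omega_{i0}\ge\omega_{i1}$, with equality on $J_2$.

(c) $\min_{|z|=e^s}\omega_{10}(z)=m(s)$ for $0\le s\le\tau$. The function $m$ is smooth on $(-\tau,\tau)$, and $m'(0)>0$.

(d) If $\tilde\omega$ is defined with a radius $r>R$ in place of $R$, then $0\le\tilde\omega_\alpha-\omega_\alpha\le1-\log R/\log r$ on $\A$.
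\end{lemma}

\begin{proof}
Uniqueness in the Dirichlet problem gives $\omega_\alpha(\bar z)=\omega_\alpha(z)$ and $\omega_{ij}(1/z)=\omega_{ji}(z)$. The first identity and the gluing rule give continuity across the cuts and the equalities in (b). Both branch points lie on $\mathcal C$, and the complement of $\mathcal C$ is connected. This proves (a).

The function $\omega$ is superharmonic on the whole surface, since it is maximal on $\mathcal C$. On the union of the sheets $00$ and $01$, joined along $J_2$, the function that equals $\omega_{0j}-\omega_{1j}$ on sheet $0j$ is therefore superharmonic. Its boundary values are zero, so it is nonnegative. The map $z\mapsto1/z$ gives the other half of (b). The same argument on the cut annulus yields
\begin{align}\label{eq:super}
\omega_{00}+\omega_{11}-\omega_{10}-\omega_{01}\ge0.
\end{align}

For (c), consider $v_+=\omega_{10}+\omega_{01}$ on $\A$ and $v_-=\omega_{10}-\omega_{01}$ on $1<|z|<R$. Each is harmonic off the positive axis and vanishes on the boundary of its annulus. Across either cut, $v_+$ continues harmonically to $\omega_{00}+\omega_{11}$, which is at least $v_+$ by \eqref{eq:super}. Across $J_1$, $v_-$ continues to $\omega_{00}-\omega_{11}$, which is at least $v_-$ by (b). Near a cut, each of $v_\pm$ is thus the minimum of two harmonic functions. The point $1$ is removable, so both are superharmonic. By the Riesz decomposition they are Green potentials of positive measures on the positive axis.

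The Green function of an annulus with pole on the positive axis decreases in $|\arg z|$, as one sees by reflecting in a line through the origin and applying the maximum principle. Hence so does $\omega_{10}=(v_++v_-)/2$ for $|z|\ge1$, which proves the first claim. Smoothness holds because $\omega_{10}$ is harmonic near the negative axis. Further, $v_-\ge0$, and $v_-$ is not identically zero because its continuation $\omega_{00}-\omega_{11}$ is positive at $-1$. Since $v_-(-e^s)=m(s)-m(-s)$, Hopf's lemma gives $m'(0)>0$.

For (d), the superharmonic function $1-\bigl|\log|z|\bigr|/\log r$ majorizes $\tilde\omega$. So $\tilde\omega-\omega$ obeys the stated bounds over $\partial\A$. It vanishes on $\mathcal C$ and is harmonic in between.
\end{proof}

The next lemma shows that the four-sheeted surface governs every non-integer $d$, although $p$ and $q$ are single-valued on it only when $d$ is a half-integer. Fix $r>1$ and $0\le\rho'<\rho<1-1/r$, and put
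\[
V=\{1/r<|z|<r,\ |z-1|>\rho\},\qquad I_1=(1+\rho,r),\qquad I_2=(1/r,1-\rho).
\]
Let each $V_\alpha$ be either $V$, or $V$ without the band $\{\,||z|-1|\le\rho'\}$. Write $p_1=p$ and $p_2=q$. For $k=1,2$, call $(\alpha,\alpha')$ a \emph{$k$-pair} if $\alpha'$ arises from $\alpha$ by changing the $k$th digit from $0$ to $1$.

\begin{lemma}[Maximum principle]\label{L:max}
Let $d\in\mathcal D$ and $0<\epsilon\le1$. On $V_\alpha\setminus(I_1\cup I_2)$ let $G_\alpha$ be holomorphic and $h_\alpha$ harmonic. Let $h_\alpha$ be continuous on $\overline V_\alpha$, and let $G_\alpha$ be continuous up to the boundary and up to each side of the cuts. Suppose that for every $k$-pair

(i) $G_\alpha-G_{\alpha'}$ and $G_{\alpha'}/p_k$ are holomorphic across $I_k$,

(ii) $h_\alpha\ge h_{\alpha'}$ on $V_\alpha\cap V_{\alpha'}$, and each is the harmonic continuation of the other across $I_k$.

If $|G_\alpha|\le\epsilon^{h_\alpha}$ on $\partial V_\alpha$ for all $\alpha$, then $|G_\alpha|\le C\epsilon^{h_\alpha}$ on $V_\alpha$ for all $\alpha$, where $C$ depends only on $r,\rho,\rho'$ and $\mathcal D$.
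\end{lemma}

\begin{proof}
Let $X=\max\{1,\max_\alpha\sup|G_\alpha|\epsilon^{-h_\alpha}\}$, which is finite. Let $B_k$ be the component of $V\cap\{|\operatorname{Im}z|<b\}$ that contains $I_k$, with $b<\min(\rho,1/r)$ so small that $\overline B_k$ misses the band. Its two ends are arcs of $\partial V$. Their harmonic measure in $B_k$ is positive and continuous on $I_k$ and tends to one at the endpoints. It is therefore at least some $\vartheta\in(0,1)$ on $I_k$, for $k=1,2$.

Take a $k$-pair and one side of $I_k$. Continuing $p_k$ from this side multiplies it by $\varsigma=e^{\pm2\pi\ii d}$. Define $(\tilde G,h)=(G_\alpha,h_\alpha)$ on this side, and
\[
(\tilde G,h)=\bigl(G_\alpha+(\varsigma-1)G_{\alpha'},\ h_{\alpha'}\bigr)
\]
on the other. By (i) and (ii), $\tilde G$ is holomorphic and $h$ is harmonic on $B_k$. Since $h_{\alpha'}\le h_\alpha$ and $\epsilon\le1$, the function $|\tilde G|\epsilon^{-h}$ is at most $3X$ on $B_k$ and at most $3$ on its ends. Its logarithm is subharmonic. By the two-constants theorem it is at most $3X^{1-\vartheta}$ on $I_k$.

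This bounds both one-sided limits of $G_\alpha$. By (i), their difference has modulus $2|\sin\pi d|\,|G_{\alpha'}|$. Every sheet belongs to a $k$-pair, and $h_\alpha=h_{\alpha'}$ on $I_k$. So on both cuts and for all four sheets,
\[
|G_\alpha|\epsilon^{-h_\alpha}\le3X^{1-\vartheta}/|\sin\pi d|.
\]
The maximum principle on each $V_\alpha\setminus(I_1\cup I_2)$ now gives $X\le3X^{1-\vartheta}/|\sin\pi d|$, that is, $X\le(3/|\sin\pi d|)^{1/\vartheta}$.
\end{proof}

\begin{lemma}[Stability]\label{L:stab}
For every $\delta>0$ and compact $\mathcal K\subset\A$ there are $\rho>0$ and $C$ with the following property. Let $d\in\mathcal D$ and $0<\epsilon\le1$. Let the entries of $A$ have Laurent coefficients bounded by $2MR^{-|h|}$, and let $|g_A|\le\epsilon$ on $\T\cap\{|z-1|\ge\rho\}$. Then on $\mathcal K$
\begin{align}\label{eq:point}
|g_A|\le C\epsilon^{\omega_{00}-\delta},\qquad|W_A|\le C\epsilon^{\omega_{10}-\delta},\qquad\|A\|\le C\epsilon^{\omega_{11}-\delta}.
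\end{align}
Moreover,
\begin{align}\label{eq:sob}
\|g_A\|_\nu\le C\epsilon^{1-\delta},\qquad\|W_A\|_\nu\le C\epsilon^{m(0)-\delta}.
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $1\notin\mathcal K$. The functions
\[
G_{00}=g_A,\qquad G_{10}=pW_A,\qquad G_{01}=q(A_{01}+pA_{11}),\qquad G_{11}=pqA_{11}
\]
satisfy (i) of lemma \ref{L:max}. By lemma \ref{L:omega}(b), the functions
\[
h_\alpha=\omega_\alpha-\delta/2+b\log\frac{|z-1|}{R+1}
\]
satisfy (ii). Choose $b>0$ so small that $h_\alpha\ge\omega_\alpha-\delta$ on $\mathcal K$. Then choose $r<R$ so close to $R$, and $\rho$ so small, that $\mathcal K\subset V$ and $h_\alpha\le0$ on $\partial V$. Let $V_{00}=V\setminus\T$, and $V_\alpha=V$ otherwise.

On $\partial V$ one has $|G_\alpha|\le C\le C\epsilon^{h_\alpha}$, and on $\T\cap\overline V$ one has $|G_{00}|\le\epsilon\le\epsilon^{h_{00}}$. Lemma \ref{L:max} gives $|G_\alpha|\le C\epsilon^{\omega_\alpha-\delta}$ on $\mathcal K$. On $\mathcal K$, $|p|$ and $|q|$ are bounded above and below, and the entries of $A$ are linear combinations of the $G_\alpha$ with bounded coefficients. As $\omega_\alpha\ge\omega_{11}$, this proves \eqref{eq:point}.

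For general $\mathcal K$, take a disc $U$ around $1$ with $\omega_{11}\ge1-\delta/2$ on $\overline U$. Apply the first case with $\delta/2$ to $(\mathcal K\setminus U)\cup\partial U$. The maximum modulus principle gives $\|A\|\le C\epsilon^{1-\delta}$ on $U$, which implies \eqref{eq:point} there.

For \eqref{eq:sob}, apply \eqref{eq:point} with $\delta/2$ on a thin neighborhood of $\T$, and use a smooth partition of unity on $\T$. Near $1$, Cauchy's inequality bounds $A$ and its derivative by $C\epsilon^{1-\delta}$, while $\|p\|_\nu$ and $\|q\|_\nu$ are bounded. Around the remaining arc, $g_A$ and $W_A$ are holomorphic, $\omega_{00}\ge1-\delta/2$ and $\omega_{10}\ge m(0)-\delta/2$. Cauchy's inequality then gives the required bounds in $C^1$, and the $C^1$ norm dominates $\|\cdot\|_\nu$ because $\nu<1$.
\end{proof}

\begin{lemma}[Sharpness]\label{L:sharp}
Fix $d\in\mathcal D$ and $\delta>0$. Let either

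(a) $\beta=10$, $z_0\in(-R,-1)$ and $\Lambda(A)=W_A(z_0)$, or

(b) $\beta=11$, $z_0\in\T\setminus\{1\}$ and $\Lambda(A)=A_{11}(z_0)$.

For all small $\epsilon$ there is an admissible $A$, holomorphic on $\A$ with entries bounded by $1$, such that $|g_A|\le\epsilon$ on $\T$ and $|\Lambda(A)|\ge\epsilon^{\omega_\beta(z_0)+\delta}$.
\end{lemma}

\begin{proof}
One may assume $\omega_\beta(z_0)+\delta<1$. Constant factors can be absorbed by decreasing $\delta$. Admissibility is ignored until the last step.

\emph{Step 1: duality.} Let $\mathcal H$ be the space of bounded holomorphic $2\times2$ matrix functions on $\A$, normed by the largest supremum of an entry. Put $\sigma=\epsilon^{\omega_\beta(z_0)+\delta}\ge\epsilon$, and suppose that no $A\in\mathcal H$ has the required bounds. By homogeneity,
\[
|\Lambda(A)|\le\sigma\max\bigl(\|A\|_{\mathcal H},\ \|g_A\|_{C(\T)}/\epsilon\bigr),\qquad A\in\mathcal H.
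\]
Extend $\Lambda$ from the graph $\{(A,g_A)\}$ to $\mathcal H\times C(\T)$ by the Hahn--Banach theorem. This gives a complex measure $\mu$ on $\T$ with
\begin{align}\label{eq:dual}
\|\mu\|\le\sigma/\epsilon,\qquad\Bigl|\Lambda(A)-\int g_A\,d\mu\Bigr|\le\sigma\|A\|_{\mathcal H}.
\end{align}

\emph{Step 2: the dual system.} For $\zeta\notin[0,\infty)$ and $\alpha=ij$, define $A^{\alpha,\zeta}$ by the polynomial identity in $P$ and $Q$
\[
\sum_{a,b\in\{0,1\}}P^aQ^bA^{\alpha,\zeta}_{ab}(z)=\frac{(P-p(\zeta))^i(Q-q(\zeta))^j}{z-\zeta},
\]
and put
\[
F_\alpha(\zeta)=(z_0-\zeta)\Bigl\{\Lambda(A^{\alpha,\zeta})-\int\frac{(p(z)-p(\zeta))^i(q(z)-q(\zeta))^j}{z-\zeta}\,d\mu(z)\Bigr\}.
\]
The term $(z_0-\zeta)\Lambda(A^{\alpha,\zeta})$ equals $1$ if $\alpha=\beta$, equals $q(z_0)-q(\zeta)$ if $(\alpha,\beta)=(11,10)$, and is zero otherwise. For $\alpha\ne00$ the singularity of the integrand at $\zeta=z$ is removable. So these three $F_\alpha$ are holomorphic on $\mathbb C\setminus[0,\infty)$, while $F_{00}$ is holomorphic off $\T$. In particular,
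\[
F_\beta(z_0)=1.
\]
The functions $F_{0j}$ and $F_{1j}+pF_{0j}$ do not involve $p(\zeta)$, so they are holomorphic across $(1,\infty)$. Likewise $F_{i0}$ and $F_{i1}+qF_{i0}$ are holomorphic across $(0,1)$.

By lemma \ref{L:omega}(d), choose $r>R$ with $\tilde\omega_\beta(z_0)\le\omega_\beta(z_0)+\delta/3$. Reverse the labels of the sheets by setting
\[
G_{1-i,1-j}=(-p)^{1-i}(-q)^{1-j}F_{ij},\qquad h_{1-i,1-j}=-\tilde\omega_{ij}.
\]
The preceding paragraph gives (i) of lemma \ref{L:max}, and lemma \ref{L:omega}(b) gives (ii). Remove the band with $\rho'=\rho/2$ from the domain $V_{11}$, which carries $F_{00}$, and let the other domains be $V$. Take $\rho$ so small that $z_0\in V$, that all $\tilde\omega_\alpha\ge1-\delta/3$ on $|\zeta-1|\le\rho$, and that $\tilde\omega_{00}\ge1-\delta/3$ on the band.

\emph{Step 3: the contradiction.} On $|\zeta|=r^{\pm1}$, $A^{\alpha,\zeta}$ has bounded norm in $\mathcal H$, so $|F_\alpha|\le C\sigma$ by \eqref{eq:dual}. On the rest of the boundary of its domain, the integrand of $F_\alpha$ is bounded. For $\alpha=00$ this holds because $\zeta$ stays away from $\T$. For $\alpha\neq00$ it holds because $p$ and $q$ are holomorphic near $\T\setminus\{1\}$. There, $|F_\alpha|\le C(1+\|\mu\|)\le C\sigma/\epsilon$. In both cases
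\[
|F_\alpha|\le C\sigma\epsilon^{-\delta/3}\epsilon^{-\tilde\omega_\alpha}.
\]
Since $|p|$ and $|q|$ are bounded above and below on $\overline V$, lemma \ref{L:max} carries this bound to the interior. At $z_0$ it gives
\[
1=|F_\beta(z_0)|\le C\sigma\epsilon^{-\omega_\beta(z_0)-2\delta/3}=C\epsilon^{\delta/3},
\]
which is false for small $\epsilon$. So some $A\in\mathcal H$ has the required bounds.

\emph{Step 4: admissibility.} The functions $\{A(z)+\overline{A(\bar z)}\}/2$ and $\{A(z)-\overline{A(\bar z)}\}/(2\ii)$ have real coefficients and obey the same two upper bounds as $A$. One of them retains half of $|\Lambda(A)|$, so $A$ may be taken to have real coefficients. Put $A^\#(z)=A(1/z)'$, for which $g_{A^\#}(z)=g_A(1/z)$. Then
\[
B_1=A+A^\#,\qquad B_2=(z-1/z)(A-A^\#)
\]
are admissible and obey the two upper bounds up to a constant. If $z_0\ne-1$, then $\Lambda(B_1)+\Lambda(B_2)/(z_0-1/z_0)=2\Lambda(A)$. If $z_0=-1$, which occurs only in case (b), then $\Lambda(B_1)=2\Lambda(A)$. A fixed multiple of $B_1$ or $B_2$ therefore has all the required properties.
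\end{proof}

\end{document}
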